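# Kolmogorov Superposition in Frozen Networks: The Exact Reach of Activation Design

Claude

*Autonomous unpublished manuscript*

Anonymous

***Abstract*—What can a network compute if nothing but its activation function may be changed? We freeze all weights and biases of a multilayer perceptron with $d\ge2$ inputs at generic values and vary only the one function $\sigma$ that its neurons share. With three hidden layers, of widths depending only on $d$, every continuous function on every compact set is computed *exactly* for some continuous $\sigma$. With four hidden layers, width $2d^3+d^2$ suffices. As in Kolmogorov's superposition theorem, the inner layers are independent of the target and use functions of bounded variation. For representations of this kind, three is the critical depth: a generic network with two hidden layers fails on large balls, however wide it is. Giving each neuron its own activation makes two layers sufficient, but Kolmogorov's $2d+1$ outer neurons must then be replaced by a number between $2^{d-1}$ and $(d+1)2^d$. The upper bound rests on a superposition theorem in which a transcendence argument replaces the classical majority argument. The lower bounds rest on a rigidity theorem that forces the derivatives of the inner functions to be polynomial on measurable pieces.**

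***Index Terms*—activation functions, frozen weights, Kolmogorov superposition, Hilbert's thirteenth problem, depth separation, ridge functions**

## I. Introduction

A recent paper [1] treats the activation of a trained network as the unknown of a variational problem. The weights are held fixed, and a single shared $\sigma$ minimizes the risk plus an $H^2$ penalty. The minimizers are shown to be self-consistent exponential splines, unique when the penalty is large. That analysis describes the form of the best activation. It leaves open how much an activation can accomplish, that is, how large the set

$$\{F_\sigma:\ \sigma\in C(\mathbb R)\}$$

of functions available to one frozen network is.

We show that for almost every network above a fixed size, this set contains every continuous function on a given compact set. Kolmogorov's theorem [9],

$$f(x)=\sum_{k=1}^{2d+1}g_k\Big(\sum_{j=1}^d\psi_{kj}(x_j)\Big),\qquad(1)$$

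is a statement of this type for one very special network. Its first layer makes $2d+1$ exact copies of each coordinate, and its second weight matrix is sparse. The proof uses this wiring to arrange, at each scale, that most of the inner sums are locally constant at every point.

A generic network has no such wiring. No two first-layer neurons read the same direction, each of them moves every neuron of the next layer, and all of them apply the same function on overlapping intervals. We determine what these restrictions cost in depth and in width.

*a) Contributions:*

1) **Exact representation (§III).** Almost every sufficiently wide network with at least three hidden layers represents all continuous functions through its shared activation alone. From four hidden layers on, polynomial width is enough (Theorem 5). The three-layer case uses a new superposition theorem with prescribed dense coefficients (Theorem 4).
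2) **The critical depth is three (§IV).** Suppose the inner layers are to be independent of the target and of bounded variation, as in (1). Then two generic hidden layers fail on large balls at every width (Theorem 7). This follows from a structure theorem for all admissible inner functions (Theorem 6).
3) **An exponential law (§V).** In the same class, but with one activation per neuron, two generic hidden layers need $2^{d+O(\log d)}$ outer neurons. We prove both the upper and the lower bound (Theorem 8).
4) **Vanishing penalty (§VI).** The minimizers studied in [1] recover the regression function as the sample grows and the penalty vanishes (Proposition 9).

*b) Relation to prior work:* The exact representations known to us use designed weights. This includes Sprecher's version of (1) with a single inner function [12], Fridman's version with Lipschitz inner functions [4], and their network formulations [7]. The closest result is the stability theorem of Dzhenzher and Freedman [3]. It tolerates countably many reparameterizations of the hidden units attached to each input coordinate, but it keeps the coordinate-copying first layer.

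Fixed-size universal approximators [10], [6], [16], [2] make the opposite choice to ours: one activation is designed, and weights or biases carry the target. For frozen random weights, tuning the biases gives approximation as the width grows [15], and tuning normalization parameters reproduces smaller ReLU networks [5]. On the negative side, fixed $C^1$ inner functions cannot work [14], and $2d+1$ outer functions are necessary for any fixed continuous inner map [13]. Neither result detects the obstructions of §IV and §V, since Fridman's inner functions belong to our class.

We borrow four tools: storing several functions on disjoint intervals of one activation [10], realizing linear maps by diagonal scalings between generic matrices [5], Kahane's Baire category scheme [8], and the self-correction argument of Rubinfeld and Sudan [11]. The four-layer case is a short combination of the first two with [4]. The main new arguments are those for Theorems 4, 6, 7 and 8.

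*c) Organization:* §II sets up notation and two reductions. §III–§VI state the results, and §VII lists what remains open. Appendix A contains the proofs, apart from one lemma on ridge functions, which is proved in Appendix B.

## II. Preliminaries

Fix $d\ge2$. A network with $L$ hidden layers of widths $d_1,\dots,d_L$ computes

$$z_1=W_1x+b_1,\qquad z_{\ell+1}=W_{\ell+1}\sigma(z_\ell)+b_{\ell+1},\qquad F_\sigma(x)=z_{L+1}\in\mathbb R,$$

where $\sigma$ acts componentwise. We write $z_\ell^j$ for the pre-activation of neuron $j$ in layer $\ell$. In the *untied* network, that neuron has its own activation $\sigma_{\ell,j}$.

The network is *generic* if its weights and biases are algebraically independent over $\mathbb Q$. This excludes only countably many hypersurfaces. It therefore holds almost surely for parameters drawn from a density, for example trained parameters plus arbitrarily small Gaussian noise. Vectors in $\mathbb R^d$ are in *general position* if any $d$ or fewer of them are linearly independent. Balls are closed and have positive radius.

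**Definition 1** (Kolmogorov property)**.** A network is *Kolmogorov on* a compact set $K\subset\mathbb R^d$ if there is a continuous $\psi:\mathbb R\to\mathbb R$, locally of bounded variation, with the following property. Every $f\in C(K)$ equals $F_\sigma$ on $K$ for some continuous $\sigma$ that agrees with $\psi$ at all pre-activations $z_\ell^j(x)$ with $x\in K$ and $\ell<L$.

An untied network is Kolmogorov on $K$ if continuous activations, locally of bounded variation, can be fixed in the layers $\ell<L$ so that every $f\in C(K)$ results from some continuous activations in layer $L$.

The class of inner functions includes the monotone ones of [9], [12] and the Lipschitz ones of [4].

A continuous map $y:K\to\mathbb R^r$ is called *basic* if every $f\in C(K)$ equals $\sum_k g_k\circ y_k$ for some continuous $g_k$. Basic maps are injective, and by Tietze's theorem they remain basic on compact subsets. In either form of Definition 1, the map $z_L$ is independent of $f$ and is basic.

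The first reduction shows that sharing the activation restricts only the first layer.

**Lemma 2** (Untying)**.** *Fix a generic network, a compact set $K$, and continuous untied activations that are the same for all first-layer neurons. Then a single continuous $\sigma$ computes the same function on $K$. Neither the hidden pre-activations under $\sigma$, nor the values of $\sigma$ at those of the layers $\ell<L$, depend on the functions $\sigma_{L,j}$. If all $\sigma_{\ell,j}$ are Lipschitz, so is $\sigma$.*

The second says that linear neurons can supply prescribed linear forms to the next layer.

**Lemma 3** (Steering; cf. [5])**.** *Let $w_1,\dots,w_{rd}\in\mathbb R^d$ be in general position. Let $a_{kj}$, for $k\le r$ and $j\le rd$, be algebraically independent over the field generated by the entries of these vectors. For all $v_1,\dots,v_r\in\mathbb R^d$ there are reals $\beta_j$ with $\sum_j a_{kj}\beta_jw_j=v_k$ for every $k$.*

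## III. The Frozen Superposition Theorem

Put

$$r_d:=(d+1)2^d,$$

and let $p_1,\dots,p_{r_d}$ list each vector of $\{0,1\}^d$ exactly $d+1$ times.

**Theorem 4** (Superposition with prescribed coefficients)**.** *Let $a_{kj}$, for $k\le r_d$ and $j\le d$, be algebraically independent over $\mathbb Q$. Let $Q=[-T,T]^d$, where $T$ is a positive integer. There is a nondecreasing $1$-Lipschitz function $\phi$ such that every $f\in C(Q)$ can be written as*

$$f(t)=\sum_{k=1}^{r_d}g_k\Big(\sum_{j=1}^d a_{kj}\big[\phi(t_j)-p_{kj}t_j\big]\Big),\qquad(2)$$

*with continuous $g_k$ satisfying $\|g_k\|_\infty\le4\|f\|_\infty$.*

Formula (2) needs only $d$ nonlinear inner neurons, and each feeds every outer neuron. No coordinate has to be copied. The remaining inner terms are linear, so Lemma 3 can supply them.

The proof approximates $\phi$ by functions whose slope alternates between $0$ and $1$. On each box of the resulting grid, only $d+1$ of the $r_d$ inner sums are constant, which is far from a majority. However, the value of such a sum identifies the box. Other sums may accidentally take values that belong to distant boxes, but each accident imposes an algebraic relation on a different row of $(a_{kj})$. A point has only $d$ coordinates, so at most $d$ accidents occur at once, and $d+1$ correct terms outweigh them.

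**Theorem 5** (Exact representation by the activation alone)**.** *Let a generic network have all hidden widths at least $d$, and suppose that either*

*(i) $L\ge3$, $\ d_{L-1}\ge d(r_d+1)$ and $d_L\ge r_d$; or*

*(ii) $L\ge4$, $\ d_{L-2}\ge d^2(2d+1)$, $\ d_{L-1}\ge d(2d+1)$ and $d_L\ge2d+1$.*

*Then the network is Kolmogorov on every compact $K\subset\mathbb R^d$, with $\psi$ Lipschitz. In particular,*

$$\{F_\sigma|_K:\ \sigma\in C(\mathbb R)\}=C(K).$$

For example, draw a $2$–$2$–$26$–$12$–$1$ network with independent Gaussian parameters. Almost surely, every continuous function on the unit square is exactly this network with some continuous activation.

Part (ii) uses only the nonvanishing of finitely many polynomials in the weights. It therefore holds on an open dense set of parameters.

## IV. Rigidity of Two Hidden Layers

Now let $L=2$, and write $m=d_1$, $r=d_2$ and $W_2=(a_{kj})$. Let $w_j$ be the rows of $W_1$ and $t_j(x)=z_1^j(x)$ the first-layer pre-activations. Up to constants, the second-layer pre-activations of the untied network are

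$$y_k(x)=\sum_{j=1}^m a_{kj}\,\phi_j(t_j(x)),\qquad(3)$$

where the $\phi_j$ are continuous and locally of bounded variation.

Distinct polynomials agree at only finitely many points. Hence only countably many polynomials of degree less than $m$ agree with $\phi_j'$ on a set of positive measure. For all but countably many $t$, at most one of these agrees with $\phi_j'$ at $t$. When there is exactly one, we denote it by $\pi_j[t]$.

The *pattern* of $x$ is the tuple $(\pi_j[t_j(x)])_{j\le m}$. A pattern *occurs* in $K$ if it is the pattern of a subset of $K$ of positive measure.

**Theorem 6** (Structure of inner functions)**.** *Suppose that the $w_j$ are in general position, that all $a_{kj}$ are nonzero, and that (3) is basic on a ball $K$. Then $m\ge d$, and:*

*(i) each $\phi_j$ is locally Lipschitz on the interior of $t_j(K)$;*

*(ii) $\pi_j[t]$ is defined for almost every $t\in t_j(K)$;*

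*(iii) for each pattern $(P_1,\dots,P_m)$ that occurs in $K$, there is an index $k\le r$ with*

$$\sum_{j=1}^m a_{kj}\,P_j(t_j(x))\,w_j=0\qquad\text{for all }x\in\mathbb R^d.\qquad(4)$$

The sets on which $\phi_j'$ is polynomial need not contain intervals. Even so, the theorem turns a question about all continuous targets into linear equations for polynomial coefficients. When the activation is shared, different neurons draw on the same polynomials, and on a large domain the equations have only the zero solution.

**Theorem 7** (Two hidden layers fail)**.** *Let a generic network have one or two hidden layers, of any widths. For all sufficiently large $R$, it is not Kolmogorov on the ball $\{|x|\le R\}$.*

By Theorems 5 and 7, a generic network can be Kolmogorov on all compact sets, for suitable widths, if and only if it has at least three hidden layers.

## V. The Exponential Cost of Generic Weights

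The obstruction in Theorem 7 comes from sharing. It disappears when each neuron has its own activation, which is the per-neuron setting proposed in [1]. It also disappears on small domains. A second obstruction remains in both cases.

**Theorem 8** (Number of outer neurons)**.** *Let $L=2$.*

*(i) Suppose that the rows of $W_1$ are in general position and that $W_2$ has no zero entry. If the network, shared or untied, is Kolmogorov on some ball, then $d_2\ge2^{d-1}$. This holds for every $d_1$.*

*(ii) Suppose that the network is generic, with $d_1\ge d(r_d+1)$ and $d_2\ge r_d=(d+1)2^d$. Then the untied network is Kolmogorov on every compact set. The shared network is Kolmogorov on a small ball around any point whose first-layer pre-activations are distinct.*

The hypothesis of (i) defines an open dense set of weights. Since $2^{d-1}>2d+1$ for $d\ge5$, almost every perturbation of the weights in (1), however small, destroys the Kolmogorov property in those dimensions. Choosing new inner functions of bounded variation does not restore it.

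## VI. The Variational Problem at Vanishing Penalty

For approximation in mean square, Lemma 2 and a standard quantization argument (as in [2]) already suffice at minimal size. This identifies the limit of the design problem of [1].

Let $\sigma_{\rm base}\in C^1_b(\mathbb R)$. Let $(X_i,Y_i)$ be independent copies of a bounded random pair $(X,Y)$, and put $f^\star(x)=\mathbb E[Y\mid X=x]$. Let $\sigma_{n,\lambda}$ be any minimizer over $\sigma_{\rm base}+H^2(\mathbb R)$ of

$$\frac1n\sum_{i=1}^n\big(F_\sigma(X_i)-Y_i\big)^2+\frac\lambda2\|\sigma-\sigma_{\rm base}\|^2_{H^2}.$$

**Proposition 9** (Consistency)**.** *For a generic network with $L\ge2$ and $d_1\ge d$, almost surely*

$$\lim_{\lambda\downarrow0}\ \limsup_{n\to\infty}\ \|F_{\sigma_{n,\lambda}}-f^\star\|_{L^2(P_X)}=0.$$

In this limit the predictor does not depend on the task for which the weights were trained.

## VII. Discussion

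*a) What the results show:* Above a size that depends only on the input dimension, freezing generic weights places no restriction on the continuous function computed. In activation design, it is then the penalty that ties the result to the original network. For superposition theory, the results separate two features of (1). Exact representability survives the passage to generic weights. The economy of two layers and $2d+1$ terms does not.

*b) Limitations:* Theorems 7 and 8(i) concern inner functions that have bounded variation and are independent of the target. We do not know whether they persist when either requirement is dropped. We also do not know whether three hidden layers require exponential width. Theorem 8(i) implies that they do when $\psi$ is affine on an interval containing the first-layer pre-activations. Finally, the representing activations may be large and rough, and they move the deeper pre-activations far from their original range. Theorem 5 is an existence result and gives no training procedure.

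## Appendix A
## Proofs

*Proof of Lemma 2.* Let $[-Z,Z]$ contain all hidden pre-activations $z_\ell^j$ of the untied network on $K$. These do not involve the $\sigma_{L,j}$. For constants $M_1,\dots,M_{L-1}$, put

$$s_{1,j}=0,\qquad s_{\ell,j}=M_{\ell-1}(W_\ell\mathbf 1)_j\quad(2\le\ell\le L).$$

By genericity, the row sums of each $W_\ell$ are nonzero and distinct. Choose $M_1,\dots,M_{L-1}$ successively so large that $[-Z,Z]$ and all the intervals $s_{\ell,j}+[-Z,Z]$ with $\ell\ge2$ are pairwise disjoint. Set $M_L=0$ and define

$$\sigma(s_{\ell,j}+u)=M_\ell+\sigma_{\ell,j}(u)\qquad(|u|\le Z).$$

Extend $\sigma$ linearly between these intervals and by constants beyond them. By induction on $\ell$, the pre-activations under $\sigma$ are $z_\ell^j+s_{\ell,j}$. Since $M_L=0$, the output is unchanged. The other assertions follow from the formula. □

*Proof of Lemma 3.* The system is square. Its determinant is a polynomial in the $a_{kj}$ over the stated field. Substitute $a_{kj}=1$ for $(k-1)d<j\le kd$, and $a_{kj}=0$ otherwise. The matrix becomes block diagonal with invertible blocks, so the polynomial is nonzero. By algebraic independence, it does not vanish at the given $a_{kj}$. □

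*Proof of Theorem 4.* Write $r=r_d$, and measure distances in $Q$ in the maximum norm. Let $\mathcal X$ be the complete metric space of nondecreasing $1$-Lipschitz functions on $[-T,T]$ that vanish at $-T$, with the uniform distance. For $\phi\in\mathcal X$ put

$$\phi^0(t)=\phi(t),\qquad\phi^1(t)=\phi(t)-t,\qquad y_k(t)=\sum_j a_{kj}\phi^{p_{kj}}(t_j).$$

*Step 1: zigzags.* Call $\phi\in\mathcal X$ a *zigzag* if it is piecewise linear, with finitely many rational breakpoints and slopes alternately $0$ and $1$. For each $\delta>0$, zigzags whose pieces have length at most $\delta$ are dense. Indeed, first approximate by a piecewise-linear function on a fine rational grid, with rational values at the nodes and slopes in $(0,1)$. Then replace each piece by a flat part followed by a part of slope $1$.

Fix a zigzag. Each closed piece of slope $e\in\{0,1\}$ is an entire level set of the monotone function $\phi^e$, at a rational level. A *box* is a product of $d$ closed pieces, and its *type* is the vector of their slopes. On a box $B$ of type $p_k$, the function $y_k$ is constant, with value

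$$v_k(B)=\sum_j a_{kj}q_j(B).$$

Here $q(B)\in\mathbb Q^d$ lists the levels. Different boxes of type $p_k$ have different vectors $q(B)$, and hence different values $v_k(B)$.

*Step 2: at most $d$ accidents.* Call $k$ an *accident* at $t$ if $y_k(t)=v_k(B)$ for a box $B$ of type $p_k$ with $t\notin B$. In that case

$$\sum_j a_{kj}\big[\phi^{p_{kj}}(t_j)-q_j(B)\big]=0.$$

The brackets lie in the field $\mathbb Q(t_1,\dots,t_d)$. They are not all zero, because $t\notin B$. So one entry of row $k$ of $(a_{kj})$ lies in the field generated by $t$ and the other entries of that row.

If there are $s$ accidents at $t$, the field $\mathbb Q(t,a)$ is therefore generated by $d+rd-s$ elements. Its transcendence degree is at least $rd$. Hence $s\le d$.

*Step 3: one approximation step.* For $\|f\|_\infty\le1$, let $U_f$ be the set of $\phi\in\mathcal X$ for which there are $g_k\in C(\mathbb R)$ with

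$$\|g_k\|_\infty\le\frac1r,\qquad\Big\|f-\sum_k g_k\circ y_k\Big\|_\infty<1-\frac1{2r}.$$

This set is open. To prove that it is dense, choose $\delta$ so that $f$ varies by at most $1/(4r)$ over distances at most $2\delta$. We show that $U_f$ contains every zigzag whose pieces have length at most $\delta$.

For small $\eta>0$, at each $t\in Q$ at most $d$ indices $k$ satisfy

$$|y_k(t)-v_k(B)|\le\eta\quad\text{for some box $B$ of type $p_k$ with }\operatorname{dist}(t,B)\ge\delta.\qquad(5)$$

Otherwise, let $\eta\to0$ and pass to a subsequence along which the indices and boxes are fixed and the points converge. The limit point would have $d+1$ accidents.

Decrease $\eta$ so that, for each $k$, the values $v_k(B)$ are more than $2\eta$ apart. Choose a point $t_B$ in each box and set

$$g_k(u)=\frac1r\sum_{B\text{ of type }p_k}f(t_B)\Big(1-\frac{|u-v_k(B)|}{\eta}\Big)_+.$$

The summands have disjoint supports, so $\|g_k\|_\infty\le1/r$.

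Fix $t$. For each $k$, at most one box $B_k$ has a positive weight $\theta_k=(1-|y_k(t)-v_k(B_k)|/\eta)_+$. Call $k$ *near* if this box exists and $\operatorname{dist}(t,B_k)<\delta$. For near indices, $|f(t_{B_k})-f(t)|\le1/(4r)$.

The point $t$ lies in some box. The $d+1$ indices of that type are near and have $\theta_k=1$. Thus $\Theta=r^{-1}\sum_{k\text{ near}}\theta_k$ lies in $[(d+1)/r,\,1]$. By (5), the other indices contribute at most $d/r$ in absolute value. Therefore

$$\Big|f(t)-\sum_k g_k(y_k(t))\Big|\le(1-\Theta)+\frac1{4r}+\frac dr\le1-\frac3{4r}.$$

*Step 4: iteration.* By Baire's theorem, some $\phi$ lies in $U_f$ for all $f$ in a countable dense subset of the unit ball of $C(Q)$. Fix this $\phi$. By density and scaling, every $f\in C(Q)$ admits $g_k$ with $\|g_k\|_\infty\le\|f\|_\infty/r$ and with residual at most $(1-\frac1{4r})\|f\|_\infty$. Apply this to the successive residuals and sum the geometric series. This gives (2), with $\|g_k\|_\infty\le4\|f\|_\infty$. □

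*Proof of Theorems 5 and 8(ii).* We first construct untied activations. Unused neurons receive the zero function. Constants added to a pre-activation, and the nonzero output weights, are absorbed into the activations. The output bias is subtracted from $f$.

*Two untied layers.* Let $t_j(x)$ be the affine pre-activations of the first of the two layers, with gradients $w_j$ in general position. Let $(a_{kj})$ be the next weight matrix. Then $t=(t_1,\dots,t_d)$ is an affine coordinate system, in which $K$ lies in a cube $Q$. Extend $f$ continuously to $Q$.

Give the first $d$ neurons the function $\phi$ of Theorem 4, extended by constants. Give the next $dr_d$ neurons the activations $u\mapsto\beta_ju$, where Lemma 3 provides $\beta$ with

$$\sum_{j=d+1}^{d+dr_d}a_{kj}\beta_jw_j=-\sum_{j=1}^d a_{kj}p_{kj}w_j\qquad(k\le r_d).$$

Up to constants, the first $r_d$ pre-activations of the next layer are the inner sums of (2). Theorem 4 now proves the untied statement of Theorem 8(ii).

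Near a point where the $t_j$ are distinct, their ranges over a small ball are disjoint. The first-layer activations are then restrictions of one Lipschitz function. Lemma 2 gives the shared statement, with $\psi$ the activation it produces when all $\sigma_{L,j}$ are zero.

*Theorem 5(i).* Use the identity in layers $1,\dots,L-2$. The pre-activations of layer $L-1$ are then affine, and their gradients are the rows of $W_{L-1}\cdots W_1$. Since all widths are at least $d$, each $d\times d$ minor of this product is a nonzero integer polynomial in the weights. The rows are therefore in general position. Apply the two-layer construction to layers $L-1$ and $L$, and then Lemma 2 as above.

*Theorem 5(ii).* Take a cube containing $K$. Fridman's theorem [4] provides Lipschitz functions $\psi_{kj}$, independent of $f$, such that every continuous $f$ on the cube has the form (1) with continuous $g_k$.

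Use the identity in layers $1,\dots,L-3$. Label $d(2d+1)$ neurons of layer $L-1$ by pairs $(i,j)$, with $i\le2d+1$ and $j\le d$. By Lemma 3, linear activations on $d^2(2d+1)$ neurons of layer $L-2$ make the pre-activation of neuron $(i,j)$ equal to $x_j$ plus a constant.

Let $A_j$ be the square block of $W_L$ that joins the neurons $(\cdot,j)$ to the first $2d+1$ neurons of layer $L$. It is invertible by genericity. Let neuron $(i,j)$ output the $i$th entry of $A_j^{-1}(\psi_{kj}(x_j))_k$; this is a linear instance of the change of coordinates in [3]. Up to constants, layer $L$ then receives the inner sums of (1). Lemma 2 completes the proof. □

The lower bounds start from two lemmas about basic maps. Segments are parameterized affinely by $[0,1]$, and $\operatorname{Var}$ denotes total variation on $[0,1]$.

**Lemma 10** (Two segments)**.** *Let $y:K\to\mathbb R^r$ be basic. There is $\varepsilon>0$ for which the following configuration does not exist: disjoint segments $\gamma_0,\gamma_1$ in $K$, nonzero reals $c_k$, and a continuous function $\rho$ of bounded variation with $\rho(1)-\rho(0)=1$, such that for all $k$ and $i=0,1$,*

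$$\operatorname{Var}(y_k\circ\gamma_i-c_k\rho)\le\varepsilon|c_k|,\qquad|y_k(\gamma_0(0))-y_k(\gamma_1(0))|\le\varepsilon|c_k|.$$

*Proof.* By the open mapping theorem, there is $C$ such that every $f$ has a representation with $g_k\in C(\mathbb R)$ and $\|g_k\|_\infty\le C\|f\|_\infty$. Given a configuration, represent a function $0\le f\le1$ that equals $i$ on $\gamma_i$. Let $G_k$ be a primitive of $g_k$.

For continuous $h$ of bounded variation, $\int_0^1g_k(h)\,dh=G_k(h(1))-G_k(h(0))$. Hence

$$i=\int_0^1f(\gamma_i)\,d\rho=\sum_k\frac{G_k(y_k(\gamma_i(1)))-G_k(y_k(\gamma_i(0)))}{c_k}+E_i,\qquad|E_i|\le rC\varepsilon.$$

The values of $y_k$ on the two segments differ by at most $\varepsilon|c_k|$ at the start and $3\varepsilon|c_k|$ at the end. Each $G_k$ is $C$-Lipschitz. Subtracting the two identities gives $1\le6rC\varepsilon$, which is false for small $\varepsilon$. □

**Lemma 11** (A gradient vanishes)**.** *Let $y$ be basic on a ball of dimension at least two, and locally Lipschitz in its interior. Then at almost every point, $\nabla y_k=0$ for some $k$.*

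*Proof.* Suppose that $x_0$ is an interior Lebesgue point of $\nabla y$ at which no $\nabla y_k$ vanishes. Choose a unit vector $e$ with $\kappa_k=e\cdot\nabla y_k(x_0)\ne0$ for all $k$. For fixed $\alpha>0$, consider the segments

$$\gamma_v(s)=x_0+v+s\delta e,\qquad v\perp e,\quad|v|\le\alpha\delta.$$

Put $\rho(s)=s$ and $c_k=\delta\kappa_k$. By the Lebesgue point property, the average over $v$ of $\sum_k\operatorname{Var}(y_k\circ\gamma_v-c_k\rho)$ is $o(\delta)$ as $\delta\to0$. So this sum is $o(\delta)$ for two distinct choices of $v$. The initial values on these segments differ by at most $2\alpha\delta$ times a local Lipschitz constant. Taking first $\alpha$ and then $\delta$ small contradicts Lemma 10. □

*Proof of Theorem 6.* Injectivity of $y$ gives $m\ge d\ge2$. The $w_j$ are pairwise linearly independent.

(i) Suppose, say, that $\phi_1$ is not Lipschitz near $\tau=t_1(x_0)$, where $x_0$ is interior to $K$. Then there are $\tau_n\to\tau$ and positive $\delta_n\to0$ such that

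$$D_n=\phi_1(\tau_n+\delta_n)-\phi_1(\tau_n)\quad\text{satisfies}\quad|D_n|/\delta_n\to\infty.$$

Choose $e$ with $w_1\cdot e=1$. Choose $e'\perp w_1$ with $w_j\cdot e'\ne0$ for all $j\ne1$. For a small fixed $\alpha$ and large $n$, the segments

$$\gamma_v(s)=x_0+(\tau_n-\tau+s\delta_n)e+ve',\qquad v\in[-\alpha,\alpha],$$

are pairwise disjoint and lie in $K$.

For $j\ne1$, the range of $t_j\circ\gamma_v$ has length $O(\delta_n)$ and moves at a fixed nonzero speed with $v$. Fubini's theorem, applied to the variation measure of $\phi_j$, gives

$$\int_{-\alpha}^{\alpha}\sum_{j\ne1}\operatorname{Var}(\phi_j\circ t_j\circ\gamma_v)\,dv=O(\delta_n).$$

So the integrand is at most $C'\delta_n$ on a set of positive measure, with $C'$ independent of $n$. Choose two points of this set so close together that the initial values of each $y_k$ differ by at most $\delta_n$. With $\rho(s)=\phi_1(\tau_n+s\delta_n)/D_n$ and $c_k=a_{k1}D_n$, this contradicts Lemma 10 for large $n$.

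(ii) Set $\phi_j'=0$ where the derivative does not exist. By (i) and Lemma 11, the sets

$$E_k=\Big\{x\in K:\ \sum_j a_{kj}\phi_j'(t_j(x))\,w_j=0\Big\}$$

cover $K$ up to a null set. Fix $j$. Almost every $\tau\in t_j(K)$ equals $t_j(x_0)$ for a density point $x_0$ of some $E_k$. Take the inner product of the defining equation with $w_j$ and apply Lemma 12 of Appendix B. On at least half of every small interval centered at $\tau$, the function $\phi_j'$ agrees with a polynomial of degree less than $m$.

So $\tau$ is not a density point of the set where $\pi_j$ is undefined. By Lebesgue's density theorem, that set is null in $t_j(K)$.

(iii) The set of points with a given occurring pattern meets some $E_k$ in positive measure. The left side of (4) is a polynomial map that vanishes on this intersection, so it vanishes identically. □

Since there are only countably many patterns, almost every point of $K$ has a pattern that occurs. Both of the next proofs use this fact.

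*Proof of Theorem 7.* If $L=1$, the components of $z_1$ have nonzero constant gradients, and Lemma 11 applies.

Let $L=2$. Number the neurons so that $|w_1|$ is largest. Then $|w_j\cdot w_1|<|w_1|^2$ for $j\ne1$. Consider the cylinder

$$\Omega=\{sw_1+v:\ |s|\le S,\ v\perp w_1,\ |v|\le1\}.$$

For large $S$, we have $t_j(\Omega)\subset I:=t_1(\Omega)$ for all $j$. Fix such an $S$, and suppose that the network is Kolmogorov on a ball whose interior contains $\Omega$. Theorem 6 applies with every $\phi_j$ equal to $\psi$. All the $\pi_j$ are then the same map $\pi$.

*Step 1: $\pi$ takes finitely many values on $I$, up to a null set.* For a finite set $\mathcal P$ of polynomials, let $N=\{t\in I:\pi[t]\notin\mathcal P\}$. By Theorem 6(ii), we can make $N$ as small in measure as we like.

Let $v$ be uniform in the unit ball of $w_1^\perp$. For $j\ne1$, the variable $t_j(sw_1+v)$ has a density bounded independently of $s$. So we can fix $\mathcal P$ such that, for every $|s|\le S$, with probability at least $1/2$ all the polynomials $\pi[t_j(sw_1+v)]$ with $j\ne1$ belong to $\mathcal P$.

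By Fubini's theorem, for almost every $s$ some such $v$ gives a point whose pattern occurs. Equation (4) determines $P_1$ from $k$ and $P_2,\dots,P_m$. Hence $\pi$ takes at most $r|\mathcal P|^{m-1}$ values on $I$, up to a null set.

*Step 2: these values are zero.* Let $Q_1,\dots,Q_M$ be the values that $\pi$ takes on subsets of $I$ of positive measure. Each pattern that occurs in $\Omega$ has the form $(Q_{n_1},\dots,Q_{n_m})$. For a suitable $k$, it gives the identity

$$\sum_j a_{kj}\,Q_{n_j}(t_j(x))\,w_j\equiv0.\qquad(6)$$

Because $t_1(\Omega)=I$, every index $n\le M$ appears as $n_1$ in at least one of these identities.

Keep the index data of (6) fixed, and regard the coefficients of the $Q_n$ as unknowns. This is a finite homogeneous linear system. Its matrix entries are linear forms in the $a_{kj}$, with coefficients in $\mathbb F=\mathbb Q(W_1,b_1)$.

Substitute $a_{k1}=1$ and $a_{kj}=0$ for $j\ne1$. The system then says that every $Q_n$ is zero, so its matrix has full column rank. Some minor that uses all columns is therefore a nonzero polynomial over $\mathbb F$. The actual $a_{kj}$ are algebraically independent over $\mathbb F$, so the actual matrix also has full column rank.

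Thus every $Q_n$ is zero, and $\psi'=0$ almost everywhere on $I$. By Theorem 6(i), $\psi$ is constant on $I$. Then $y$ is constant on $\Omega$, which contradicts its injectivity. □

*Proof of Theorem 8(i).* Theorem 6 applies. Two distinct occurring patterns that differ in at most $d$ positions cannot satisfy (4) with the same $k$. Indeed, subtracting the two identities would give a nontrivial linear relation among at most $d$ of the $w_j$. It therefore suffices to find $2^{d-1}$ distinct occurring patterns that agree outside $d-1$ fixed positions.

Call $j$ *polynomial* on a ball $B$ if $\pi_j$ is almost everywhere constant on $t_j(B)$. Call it *rough* if $\pi_j$ is almost everywhere constant on no subinterval of $t_j(B)$. Both properties pass to smaller balls. Start with a ball interior to the given one and shrink it at most $m$ times. This gives a ball $B$ on which every index is polynomial or rough.

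Suppose that at most $d-2$ indices are rough. Then $B$ contains a two-dimensional disc on which all the rough $t_j$ are constant. By Theorem 6(i), every other $\phi_j$ is a polynomial on $t_j(B)$. So $y$ is polynomial on the disc, and it is basic there. Discarding its constant components leaves a basic map whose components all have nonzero gradient almost everywhere. This contradicts Lemma 11.

We may thus assume that $1,\dots,d-1$ are rough. Use $(t_1,\dots,t_d)$ as coordinates, and fix a box $T_1\times\dots\times T_d\subset B$. For $j<d$, take a subinterval of $T_j$ of length $\delta$. By roughness, it contains sets $S_j^0,S_j^1$ of positive measure on which $\pi_j$ takes two different constant values.

Draw $\tau_j^0\in S_j^0$, $\tau_j^1\in S_j^1$ and $s\in T_d$ uniformly and independently. Put

$$x_e=(\tau_1^{e_1},\dots,\tau_{d-1}^{e_{d-1}},s),\qquad e\in\{0,1\}^{d-1}.$$

Each $x_e$ has a density, so almost surely its pattern occurs. These $2^{d-1}$ patterns are distinct.

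Let $j\ge d$. By general position, the coefficient of $s$ in $t_j(x_e)$ is nonzero. Given the $\tau$'s, the variables $t_j(x_e)$ are therefore uniform on intervals of fixed length, and they differ from each other by constants of size $O(\delta)$. The map $\pi_j$ is measurable and countably valued, and translation is continuous in measure. Hence the probability that $\pi_j[t_j(x_e)]$ depends on $e$ tends to zero with $\delta$.

For small $\delta$, some outcome therefore gives $2^{d-1}$ distinct occurring patterns that agree in all positions $j\ge d$. □

*Proof of Proposition 9.* Let $K$ be the support of $X$, let $f\in C(K)$, and let $\delta,\varepsilon>0$. Choose a grid $c+\delta\mathbb Z$ that contains no atom of any $z_1^j(X)$. Give the first layer a continuous activation equal to $\lfloor(u-c)/\delta\rfloor$ outside a neighborhood of the grid. Take this neighborhood so small that all the $z_1^j(X)$ avoid it with probability at least $1-\varepsilon$.

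On this event, $z_2^1$ takes finitely many values. The first row of $W_2$ is rationally independent, so $z_2^1$ determines all the integer outputs of the first layer. Since $W_1$ is injective, it determines $X$ up to $O(\delta)$.

In each later layer, keep only the first neuron. The output can then be made equal to $g(z_2^1)$ for any continuous $g$. Choose $|g|\le\|f\|_\infty$ so that, at each of the finitely many values, $g$ equals $f$ at one corresponding input. The $L^2$ error tends to zero with $\delta$ and $\varepsilon$. Lemma 2 realizes this output with one shared activation.

The set $\sigma_{\rm base}+C_c^\infty$ is dense in $C(\mathbb R)$ for locally uniform convergence. The map $\sigma\mapsto F_\sigma|_K$ is continuous from that topology to $C(K)$. Hence the functions $F_\sigma$ with $\sigma\in\sigma_{\rm base}+H^2$ are dense in $L^2(P_X)$.

Comparison with $\sigma_{\rm base}$ gives $\|\sigma_{n,\lambda}-\sigma_{\rm base}\|_{H^2}^2\le C/\lambda$, with $C$ independent of $n$. On each $H^2$ ball, the embedding $H^2\subset C_b^1$ makes the functions $F_\sigma|_K$ uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and the strong law, almost surely the empirical risk converges to $\mathcal R(\sigma)=\mathbb E(F_\sigma(X)-Y)^2$ uniformly on every such ball. Thus, for every $\sigma\in\sigma_{\rm base}+H^2$,

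$$\limsup_n\mathcal R(\sigma_{n,\lambda})\le\mathcal R(\sigma)+\frac\lambda2\|\sigma-\sigma_{\rm base}\|_{H^2}^2.$$

Let $\lambda\downarrow0$ and take the infimum over $\sigma$. The claim follows from density, because $\mathcal R(\sigma)-\|F_\sigma-f^\star\|^2_{L^2(P_X)}$ is independent of $\sigma$. □

## Appendix B
## Ridge identities on measurable sets

It is classical that continuous ridge functions in distinct directions are polynomials if they sum to zero everywhere. We need a version in which the identity holds only on a measurable set. The proof adapts the self-correction argument of [11] to a density point.

**Lemma 12.** *Let $t_1,\dots,t_m$, with $m\ge2$, be affine functions on $\mathbb R^d$ whose gradients $w_j$ are pairwise linearly independent. Let $v_j:\mathbb R\to\mathbb R$ be Borel functions with $\sum_jv_j(t_j(x))=0$ on a measurable set $E$. Let $x_0$ be a density point of $E$, and suppose that $v_1$ is bounded near $\tau=t_1(x_0)$. Then, for every small $\delta$, the function $v_1$ agrees with a polynomial of degree less than $m-1$ on at least half of $[\tau-\delta,\tau+\delta]$.*

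*Proof.* Translate so that $x_0=0$ and $\tau=0$. Put $v=v_1$, $q=m-1$, $R=(q+1)^2$ and $\alpha_i=(-1)^{i+1}\binom qi$. Define

$$V(t,h)=\sum_{i=1}^q\alpha_iv(t+ih),\qquad N=\{(t,h)\in[-R\delta,R\delta]^2:\ V(t,h)\ne v(t)\}.$$

Since $\alpha_0=-1$, the equation $V(t,h)=v(t)$ says that the $q$th difference of $v$ at $t$ with step $h$ vanishes. All estimates below are for $\delta\to0$.

*Step 1: $N$ has measure $o(\delta^2)$.* For $j\ge2$, choose $e_j$ with $w_j\cdot e_j=0$ and $w_1\cdot e_j=1$. Apply the differences with steps $he_2,\dots,he_m$ to $\sum_jv_j\circ t_j$. They annihilate every term but the first. So $V(t_1(x),h)=v(t_1(x))$ whenever all the points

$$x+h\sum_{j\in J}e_j,\qquad J\subset\{2,\dots,m\},$$

lie in $E$.

Take $h$ uniform in $[-R\delta,R\delta]$. Independently, take $x$ uniform in the cylinder of radius $\delta$ about the line $\mathbb Rw_1$, cut off by $|t_1(x)|\le R\delta$. Because $0$ is a density point, all $2^q$ points lie in $E$ with probability $1-o(1)$. The pair $(t_1(x),h)$ is uniform in the square, which proves the claim.

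*Step 2: correction.* Fix $|t|\le\delta$, and let $h,h'$ be independent and uniform in $[-(q+1)\delta,(q+1)\delta]$. For $1\le i\le q$, the pairs $(t+ih,h')$ and $(t+ih',h)$ lie in the square and have densities $O(\delta^{-2})$. With probability $1-o(1)$, uniformly in $t$, none of them lies in $N$. In that case

$$V(t,h)=\sum_{i,l=1}^q\alpha_i\alpha_l\,v(t+ih+lh')=V(t,h').$$

So, on this range of $h$, the function $V(t,\cdot)$ takes a single value $\tilde v(t)$ outside a set of measure $o(\delta)$, uniformly in $t$.

The function $\tilde v$ is bounded, and it is measurable because it is the median of $V(t,\cdot)$. If $\tilde v(t)\ne v(t)$, then $(t,h)\in N$ for at least half of the $h$ in the range. By Step 1, $\tilde v=v$ on $[-\delta,\delta]$ outside a set of measure $o(\delta)$.

*Step 3: the corrected function is a polynomial.* Fix $t,h$ with $t,t+qh\in[-\delta,\delta]$. Let $s,s'$ be independent and uniform in $[-\delta,\delta]$. By Steps 1 and 2, the following hold with probability $1-o(1)$, uniformly in $t$ and $h$:

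$$\tilde v(t+ih)=V(t+ih,\,s+is')\quad(0\le i\le q),\qquad(t+ls,\,h+ls')\notin N\quad(1\le l\le q).$$

For small $\delta$, some pair $s,s'$ therefore satisfies all these conditions. For that pair,

$$\sum_{i=0}^q\alpha_i\tilde v(t+ih)=\sum_{l=1}^q\alpha_l\sum_{i=0}^q\alpha_i\,v\big(t+ls+i(h+ls')\big)=0.$$

Thus all $q$th differences of $\tilde v$ in $[-\delta,\delta]$ vanish. Its mollifications have zero $q$th derivative, so $\tilde v$ is almost everywhere a polynomial of degree less than $q$. Step 2 completes the proof. □

## References

[1] Anonymous. "Self-Consistent and Extremal Activation Functions: A Variational Theory of Activation Design." Manuscript under review.

[2] Z. Cheng, L.-L. Wang, and Z. Wang. "Arbitrary-Accuracy Neural Approximation with Optimal Neuron Count and Optimal Bit Complexity." *Preprint arXiv:2609.35628*, 2026.

[3] S. V. Dzhenzher and M. H. Freedman. "Kolmogorov–Arnold Stability." *Preprint arXiv:2504.05255*, 2025.

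[4] B. L. Fridman. "Improvement in the Smoothness of Functions in the Kolmogorov Superposition Theorem." *Doklady Akademii Nauk SSSR* 177 (1967): 1019–1022.

[5] A. Giannou, S. Rajput, and D. Papailiopoulos. "The Expressive Power of Tuning Only the Normalization Layers." *COLT*, 2023.

[6] N. J. Guliyev and V. E. Ismailov. "Approximation Capability of Two Hidden Layer Feedforward Neural Networks with Fixed Weights." *Neurocomputing* 316 (2018): 262–269.

[7] A. Ismayilova and V. Ismailov. "On the Kolmogorov Neural Networks." *Preprint arXiv:2311.00049*, 2023.

[8] J.-P. Kahane. "Sur le théorème de superposition de Kolmogorov." *Journal of Approximation Theory* 13 (1975): 229–234.

[9] A. N. Kolmogorov. "On the Representation of Continuous Functions of Many Variables by Superpositions of Continuous Functions of One Variable and Addition." *Doklady Akademii Nauk SSSR* 114 (1957): 953–956.

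[10] V. Maiorov and A. Pinkus. "Lower Bounds for Approximation by MLP Neural Networks." *Neurocomputing* 25 (1999): 81–91.

[11] R. Rubinfeld and M. Sudan. "Robust Characterizations of Polynomials with Applications to Program Testing." *SIAM Journal on Computing* 25.2 (1996): 252–271.

[12] D. A. Sprecher. "On the Structure of Continuous Functions of Several Variables." *Transactions of the American Mathematical Society* 115 (1965): 340–355.

[13] Y. Sternfeld. "Dimension, Superposition of Functions and Separation of Points, in Compact Metric Spaces." *Israel Journal of Mathematics* 50 (1985): 13–53.

[14] A. G. Vitushkin and G. M. Henkin. "Linear Superpositions of Functions." *Russian Mathematical Surveys* 22.1 (1967): 77–125.

[15] E. Williams, A. Payeur, A. H.-W. Ryoo, T. Jiralerspong, M. G. Perich, L. Mazzucato, and G. Lajoie. "Expressivity of Neural Networks with Random Weights and Learned Biases." *Preprint arXiv:2407.00957*, 2024.

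[16] D. Yarotsky. "Elementary Superexpressive Activations." *ICML*, 2021.
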